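# Estimating Link Loads from Packet-Pair Dispersion: The Number of Probes Needed in Light Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Packet-pair tomography infers the arrival rates at the links of a path from the separation of probe pairs at its output. Dey, Manjunath and Chakraborty gave a discrete time queueing model for this problem and an estimator based on back-to-back pairs. In their simulations it was slowed by a valley in the cost function for two queues, and it did not converge for three. We determine how far it can be improved for Poisson traffic on a fixed number $K\ge2$ of links whose loads are all of order $\rho\to0$.

Suppose the rates are known to lie in a small neighbourhood of a generic point. For relative accuracy $\delta$, the necessary and sufficient number of back-to-back pairs is of order $\delta^{-2}\rho^{-(K+2)}$. If the input separation may be varied, it is of order $\delta^{-2}\rho^{-\nu(K)}$, where $\nu(K)$ is a computable integer with $\sqrt{2K}<\nu(K)\le\sqrt{2K}+8$. No estimator and no adaptive choice of separations does better. When only the range of the loads is known, an exponent of at most $\sqrt{2K}+12$ is attained for almost every rate vector.

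## 1 Introduction and Background

Network tomography aims to recover what happens inside a network from aggregate or edge measurements [1]. Packet pairs [2] are an attractive source of such measurements because they need no clock synchronization.

Dey, Manjunath and Chakraborty [3] model a path as a series of independent discrete time queues. They compute the distribution of the output separation of a pair, and estimate the link rates by fitting it to the empirical distribution. To save computation they fix the input separation at one slot. For two queues they observe a nearly flat valley in the cost function. For three queues their estimates do not converge to the true values, and they conjecture a two-dimensional valley. This leaves open whether the difficulty lies in the optimizer, in the choice of separation, or in packet pairs themselves.

Related work uses other observations or other criteria. The mean dispersion of packet trains on multihop paths is analyzed in [4]. Probing is formulated as an inverse problem of queueing theory, including experiment design, in [5]. Jackson networks are identified from end-to-end customer records in [6], and Fisher information is used to allocate probes among paths in [7]. We know of no earlier matching bounds on the number of pairs needed to estimate all the rates in the model of [3].

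In this paper we obtain such bounds for Poisson traffic, fixed $K$ and loads of order $\rho\to0$. Near a generic rate vector, the number of pairs grows as $\rho^{-(K+2)}$ for unit separation and as $\rho^{-\sqrt{2K}-O(1)}$ for the best choice of separations. For three queues the two orders are $\rho^{-5}$ and $\rho^{-4}$. For ten queues they are $\rho^{-12}$ and $\rho^{-6}$. The lower bounds need no genericity assumption. We also confirm the valley conjecture in light traffic.

The square root has a simple explanation. A separation changes from $m$ to $s$ with probability of order $\rho^{|m-s|}$. The part of this probability that depends on the order of the links is $O(\rho^{\max(m,s)})$, so resolving it takes at least about $\rho^{-(m+s)}$ pairs. There are about $N^2/2$ transitions with $m+s\le N$, but only about $N$ of them have $m=1$. Most of our work goes into showing that nearly all these transitions carry independent information about the rates.

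Several of our tools are borrowed. Light traffic expansions are classical [8]. Lemma 1 adapts a standard argument for algebraic groups [9, Prop. 2.2], and similar chains of varieties appear in the study of signatures [10, 11]. The lower bounds combine the Borsuk–Ulam theorem, used as in [12], with Le Cam's two-point method [13]. The use of tangent spaces to prove uniqueness is modelled on work on secant varieties [14].

Section 2 sets up the notation. Sections 3 and 4 analyze one queue and a path. Section 5 derives the bounds, and Section 6 evaluates them for short paths. Section 7 removes the need for a prior neighbourhood and examines equal rates. Section 8 concludes.

## 2 Notation and Preliminaries

We use the model of [3]. Each link is a stationary FCFS queue with an infinite buffer that serves one packet per slot. The arrivals $A_n$ are i.i.d. Poisson with mean $\lambda<1$, and $A_{i,j}:=A_i+\dots+A_j$. A probe is queued behind the other arrivals of its slot. The number $Q$ of packets ahead of the first probe has generating function

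$$\mathcal Q_\lambda(z)=\frac{(1-\lambda)e^{\lambda(z-1)}}{1-\lambda\,\phi(\lambda(z-1))},\qquad \phi(u):=\frac{e^u-1}{u}.\tag{1}$$

Let $T(\lambda)[m,s]$ be the probability that input separation $m\ge1$ gives output separation $s\ge1$.

The path has $K\ge2$ independent queues, with fixed transfer delays and rates $\rho\theta_1,\dots,\rho\theta_K$. The scale $\rho$ is known, and $\theta$ lies in a known box $\mathcal B=[a_0,a_1]^K$ with $0<a_0<a_1$. The transition matrix of the path is

$$\Psi_\theta:=T(\rho\theta_1)\cdots T(\rho\theta_K).$$

Different pairs see independent stationary copies of the queues. The input and output separations of every pair are recorded.

We call $\theta$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic. Throughout, $\rho$ is sufficiently small. Constants may depend on $K$, on $\mathcal B$, on fixed truncation orders and on a chosen generic point. They never depend on $\rho$, the accuracy, the number of pairs or the separations.

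**Matrices.** The *width* of a matrix is the largest $|m-s|$ among its nonzero entries. Let $\mathcal D_b$ be the space of matrices that vanish wherever $|m-s|\ge b$, so that $\mathcal D_b=0$ for $b\le0$. Let $\mathcal F_n$ be the space of matrices supported in $\{1,\dots,n\}^2$. Let $L$ be the tridiagonal matrix with ones beside the diagonal and zero row sums. Define

$$\mathcal A_n:=\{p(L)+F:\ \deg p\le n,\ F\in\mathcal F_n\}.$$

The decomposition is unique. We call $F$ the *boundary part* and $p(z-2+1/z)$ the *symbol*. Symbols are multiplicative.

The matrix $L^j$ differs from the Toeplitz matrix with the same symbol only where $m+s\le j+1$. Hence $\mathcal A_n$ is also the sum of $\mathcal F_n$ and the symmetric Toeplitz matrices of width at most $n$. We have $\mathcal A_i\mathcal A_j\subset\mathcal A_{i+j}$ and $[\mathcal A_i,\mathcal A_j]\subset\mathcal F_{i+j}$.

We use the following submultiplicative norm and finite seminorm:

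$$\|Y\|:=\sup_m\sum_s\rho^{-|m-s|/2}|Y[m,s]|,\qquad \|Y\|_N^2:=\sum_{m\le N+1}\ \sum_{|s-m|\le N}\rho^{-|m-s|}Y[m,s]^2 .$$

Always $\|Y\|_N\le C\|Y\|$. On $\mathcal A_N$ the two are comparable, because the rows after row $N+1$ are shifts of it.

**A rank criterion.** Let $\tau_t$, $t\in\mathbb C$, be invertible maps of $\mathbb C^D$, with $\tau_0$ the identity. Assume that $\tau_t(x)$ and $\tau_t^{-1}(x)$ are polynomials in $(t,x)$ over $\mathbb Q$. Assume also that the vector fields $\xi_t:=(\partial_t\tau_t)\circ\tau_t^{-1}$ and their iterated brackets span $\mathbb C^D$ at every point.

Let $\Sigma_k$ be the Zariski closure of the image of $\theta\mapsto\tau_{\theta_k}\circ\dots\circ\tau_{\theta_1}(0)$. These sets are irreducible and increasing, and $\tau_t(\Sigma_k)\subset\Sigma_{k+1}$. If $\dim\Sigma_k=\dim\Sigma_{k+1}$, then $\tau_t(\Sigma_k)=\Sigma_k$ for all $t$. The fields $\xi_t$ and their brackets are then tangent to the smooth part of $\Sigma_k$, which forces $\Sigma_k=\mathbb C^D$. Thus $\dim\Sigma_k=k$ for $k\le D$, and some $k\times k$ minor of the Jacobian is a nonzero polynomial over $\mathbb Q$. We have shown the following.

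**Lemma 1.** *Under these assumptions, for $k\le D$ the map $\theta\mapsto\tau_{\theta_k}\circ\dots\circ\tau_{\theta_1}(0)$ has rank $k$ at every generic point.*

## 3 Passage of a Probe Pair through a Lightly Loaded Queue

### 3.1 Expansion of the Transition Matrix

Let the probes arrive in slots $0$ and $m$. As in [3], their output separation is $1+A_{1,m}$ plus the number of idle slots among $0,\dots,m-1$. That number is $\max_{0\le k<m}(k-A_{1,k}-Q)^+$. Label the arrivals backwards by $B_l:=A_{m+1-l}$, and put

$$S_l:=B_1+\dots+B_l-l+1,\qquad R_m:=\max_{1\le l\le m}S_l\ge0.$$

The change in separation is then

$$W_m=\max\{S_m,\ R_m-Q\}.\tag{2}$$

We use (2) to define all the $W_m$ from one i.i.d. sequence $(B_l)$.

By (1), $\mathcal Q_\lambda(z)$ is analytic in $(\lambda,\lambda z)$ near the origin. So $\Pr(Q=q)/\lambda^q$ is analytic and bounded by $C^{q+1}$ on a fixed disc, and it equals $1/q!$ at $\lambda=0$. An outcome $(Q,B_1,\dots,B_m)$ with $n$ packets in total therefore has probability $\lambda^n(c+O(\lambda))$ with $c>0$. On a smaller fixed disc, the absolute values of these probabilities sum to at most $C^m$. Hence

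$$T(\lambda)=\sum_{n\ge0}\lambda^nT_n,$$

where each $T_n$ has rational entries. Since $|W_m|$ is at most the number of packets, $T_n$ has width at most $n$.

We next compare consecutive rows, using

$$T[m,m+j]-T[m+1,m+1+j]=\mathsf E\big(1_{\{W_m=j\}}-1_{\{W_{m+1}=j\}}\big).\tag{3}$$

Note that $W_{m+1}=\max\{S_{m+1},R_m-Q\}$. If $W_m\ne W_{m+1}$, the larger of the two equals $S_l>R_m-Q$ for some $l\in\{m,m+1\}$. The outcome then has at least $Q+S_l+l-1$ packets. We draw two conclusions.

1. We have $Q+S_l\ge1$, and $Q\ge1$ if $l=m$. So there are at least $\max(l,m+S_l)$ packets. By (3), $T_n[m,s]=T_n[m+1,s+1]$ whenever $\max(m,s)>n$.

2. If there are exactly $m$ packets, then $l=m$ and $W_{m+1}<W_m\le0$. Such outcomes make no negative contribution to (3) at $j=0$. The outcome $Q=1$, $B_1=B_{m+1}=0$, $B_2=\dots=B_m=1$ makes a positive one. Thus $T_n[n,n]>T_n[n+1,n+1]$ for $n\ge1$.

By the first conclusion, the rows of $T_n$ after row $n+1$ are shifts of it. Cauchy's estimate then bounds all the absolute row sums of $T_n$ by $C^n$.

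As $m\to\infty$ we have $S_m\to-\infty$, and $R_m$ increases to a stationary queue length independent of $Q$. Hence $T_n\in\mathcal A_n$, and the symbol of $T(\lambda)$ is $\mathcal Q_\lambda(z)\mathcal Q_\lambda(1/z)$. In particular $T_0=I$. Also $T_1=L$, because $T_1$ has the symbol of $L$ and zero row sums.

### 3.2 The Logarithmic Derivative

Write $G(\lambda):=T(\lambda)^{-1}T'(\lambda)=\sum_{n\ge1}\lambda^{n-1}G_n$. Equivalently,

$$nT_n=\sum_{i=0}^{n-1}T_iG_{n-i}.\tag{4}$$

Thus $G_1=L$, and each $G_n=p_n(L)+F_n$ lies in $\mathcal A_n$ and has zero row sums. We need three facts for $n\ge2$.

First, the symbol of $G(\lambda)$ is $\partial_\lambda\log\big(\mathcal Q_\lambda(z)\mathcal Q_\lambda(1/z)\big)$. By (1), the coefficient of $\lambda^n$ in $\log\mathcal Q_\lambda(z)$ is a polynomial in $z$ with leading term $z^{n-1}/n!$. This gives the leading term of $p_n$.

Second, for $Y\in\mathcal A_n$ the $[n,n]$ entry of the boundary part is $Y[n,n]-Y[n+1,n+1]$. It is positive for $T_n$. It is zero for the products in (4) with $0<i<n$, because each term of their boundary parts has a zero $n$th row or a zero $n$th column.

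Third, row 1 of $T(\lambda)$ is $T(\lambda)[1,j+1]=e^{-\lambda}\lambda^j/j!$. Take the $[1,n]$ entry of (4) and multiply by $(n-1)!$. The left side is $-n$. A term with $1\le i\le n-2$ is $\binom{n-1}{i}$, since only the intermediate index $i+1$ contributes. The term $i=n-1$ is $-(n+1)$. So $(n-1)!\,G_n[1,n]=3-2^{n-1}$.

We collect these facts.

**Lemma 2.** *For $n\ge2$, the polynomial $p_n$ has degree $n-1$ and leading coefficient $1/(n-1)!$. Moreover,*

$$F_n[n,n]>0,\qquad F_n[1,n]=\frac{2-2^{n-1}}{(n-1)!}.$$

## 4 Passage of a Probe Pair through a Path of Lightly Loaded Queues

Put $\sigma:=\theta_1+\dots+\theta_K$. By (4) and Lemma 2, $T_n-L^n/n!\in\mathcal D_n$. So for fixed $j=|m-s|$, uniformly in $m$,

$$\Psi_\theta[m,s]=(\rho\sigma)^j/j!+O(\rho^{j+1}).\tag{5}$$

The coefficient of $\rho^n$ in $\Psi_\theta$ is an $\mathcal A_n$-valued polynomial in $\theta$. On bounded sets, this polynomial and its first two derivatives have absolute row sums at most $C^n$. The $n$th term therefore has norm at most $(C\sqrt\rho)^n$. The same bounds hold for

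$$\log\Psi_\theta=\sum_{n\ge1}\rho^nZ_n(\theta).$$

When two points $\theta,\mu\in\mathcal B$ are being compared, we write $\Delta f:=f(\theta)-f(\mu)$.

### 4.1 The Directions Visible at a Given Order

We now isolate the part of $\log\Psi_\theta$ that about $\rho^{-N}$ pairs can resolve.

Let $\mathfrak h_n$ be the span of the $G_j$ and their iterated commutators with index sum at most $n$, and let $\mathfrak h_0=0$. Elements of $\mathfrak h_n$ lie in $\mathcal A_n$ and have zero row sums. For $n\ge2$ they have width at most $n-1$.

By the Magnus expansion [15], the logarithm of the solution of $T'=TG$, $T(0)=I$, is a universal rational Lie series in the $\lambda^jG_j$. The Baker–Campbell–Hausdorff (BCH) formula then shows that $Z_n(\theta)$ is a combination of commutators of index sum $n$, with coefficients in $\mathbb Q[\theta]$. In particular $Z_n(\theta)\in\mathfrak h_n$.

For an integer $N\ge2$ define

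$$\mathfrak n_n:=\mathfrak h_n\big/\big(\mathfrak h_{n-1}+(\mathfrak h_n\cap\mathcal D_{2n-N})\big),\qquad \mathfrak n:=\bigoplus_{n\ge1}\mathfrak n_n,$$

$$D(N):=\dim\mathfrak n,\qquad \nu(K):=\min\{N:D(N)\ge K\}.\tag{6}$$

By the width bound, $\mathfrak n_n=0$ for $n\ge N$. So $D(N)$ can be computed by finite linear algebra over $\mathbb Q$. A bar will denote a class in $\mathfrak n$. We put $\Gamma(\theta):=\sum_n\bar Z_n(\theta)$, which does not depend on $\rho$.

Since $[\mathfrak h_i,\mathcal D_b]\subset\mathcal D_{b+i}$, the commutator makes $\mathfrak n$ a graded nilpotent Lie algebra. It is generated by the classes $\bar G_n\in\mathfrak n_n$, and it is a group under the BCH product $*$. The universal identities above give

$$\Gamma(\theta)=\gamma(\theta_1)*\dots*\gamma(\theta_K).$$

Here $\gamma$ is a polynomial curve with $\gamma(0)=0$ and left logarithmic derivative $g(t):=\sum_nt^{n-1}\bar G_n$. Lemma 1 applies to $\tau_t(x)=x*\gamma(t)$, because $\xi_t$ is the left invariant field of $g(t)$.

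It remains to relate $\Gamma$ to $\Psi$. Put

$$Y:=\sum_{n\le N}\rho^n\Delta Z_n,\qquad \eta:=\rho^{(N+1)/2}|\theta-\mu|.$$

In both $\Delta\Psi$ and $\Delta\log\Psi$, the terms of order above $N$ have total norm $O(\eta)$. The logarithm is bi-Lipschitz near $I$. Hence

$$\|Y\|\le C(\|\Delta\Psi\|_N+\eta),\qquad \|\Delta\Psi\|\le C(\|Y\|+\eta).\tag{7}$$

Let $f$ be a linear functional on $\mathfrak n_n$. Lift it to $\mathfrak h_n$, and extend it to $\mathcal A_N$ so that it vanishes on $\mathcal A_N\cap\mathcal D_{2n-N}$. It is then a fixed combination of entries with $|m-s|\ge2n-N$, so $|f(Y)|\le C\rho^{n-N/2}\|Y\|$. It also vanishes on $\mathfrak h_{n-1}$, so

$$f(Y)=\rho^nf(\Delta Z_n)+O(\rho^{n+1}|\theta-\mu|).$$

Together with (7), these two estimates bound $\Delta\Gamma$.

For the opposite direction, choose splittings $\mathfrak h_n=\mathfrak h_{n-1}\oplus\mathfrak c_n\oplus\mathfrak d_n$ with $\mathfrak d_n\subset\mathcal D_{2n-N}$ and $\dim\mathfrak c_n=\dim\mathfrak n_n$. Let $\Phi(\theta)$ be the component of $\sum_{n\le N}\rho^nZ_n(\theta)$ in $\bigoplus_n\mathfrak c_n$. The $\mathfrak d_n$ component of $Y$ has entries $O(\rho^n|\theta-\mu|)$ and width at most $2n-N-1$, so its norm is $O(\eta)$. Thus $\Delta\Phi=0$ implies $\|Y\|=O(\eta)$.

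We have obtained the following.

**Lemma 3.** *Fix $N\ge2$.*

*(a) If $D(N)\ge K$, then $\Gamma$ has rank $K$ at every generic point.*

*(b) On $\mathcal B$ we have $|\Delta\Gamma|\le C\rho^{-N/2}\|\Delta\Psi\|_N+C\sqrt\rho\,|\theta-\mu|$.*

*(c) For each $\rho$ there is a continuous map $\Phi:\mathcal B\to\mathbb R^{D(N)}$ such that $\Delta\Phi=0$ implies $\|\Delta\Psi\|\le C\rho^{(N+1)/2}|\theta-\mu|$.*

### 4.2 Counting the Visible Directions

We first bound $D(N)$ from above. Clearly $D(2)=1$, so let $N\ge3$. With $e(n,b):=\dim\big(\mathfrak h_n/(\mathfrak h_n\cap\mathcal D_b)\big)$ we have

$$\dim\mathfrak n_n=e(n,2n-N)-e(n-1,2n-N).$$

Summation by parts gives

$$D(N)=\sum_n\ \sum_{b=2n-N}^{2n-N+1}\dim\frac{\mathfrak h_n\cap\mathcal D_{b+1}}{\mathfrak h_n\cap\mathcal D_b}.$$

Each $b$ occurs only with $n=\lfloor(N+b)/2\rfloor$. The terms with $b\le0$ vanish, since a diagonal matrix with zero row sums is zero. The terms with $b\ge N-1$ vanish by the width bound. In any other term, a class is determined by one polynomial coefficient and $2(n-b)$ boundary entries. Hence

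$$D(N)\le\sum_{b=1}^{N-2}\Big(1+2\Big\lfloor\frac{N-b}2\Big\rfloor\Big)\le\frac{N^2-3}{2}.\tag{8}$$

For the lower bound we construct commutators. For $n>r\ge2$ let

$$P_{n,r}:=(\operatorname{ad}L)^{n-r}G_r=(\operatorname{ad}L)^{n-r}F_r\in\mathfrak h_n\cap\mathcal F_n.$$

By induction on $n$, its $n$th row is the $r$th row of $F_r$. Its $n$th column is $(-1)^{n-r}$ times the $r$th column of $F_r$.

For $n\ge r+3$ let $P'_{n,r}:=2[G_3,P_{n-2,r}]\in\mathfrak h_{n+1}$. By Lemma 2 it equals $[L^2,P_{n-2,r}]$ modulo $\mathcal F_{n-1}$. So it lies in $\mathcal F_n$, has the same $n$th row as $P_{n,r}$, and has the opposite $n$th column.

Let $\Omega_n$ be the set of positions $[n,r]$ and $[r,n]$ with $2\le r\le\min(n-3,\,N-2-n)$. Let $\omega_n$ read the boundary part of a matrix at these positions. The matrices $P_{n,r}\pm P'_{n,r}$ separate the row from the column, and they form triangular systems because $F_r[r,r]\ne0$. Therefore

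$$\omega_n(\mathfrak h_{n+1}\cap\mathcal F_n)=\mathbb R^{\Omega_n}.$$

Put $u_n:=\dim\omega_n(\mathfrak h_n)$. By the last display, the image of $\mathfrak h_n$ under $(\omega_n,\omega_{n-1})$ has dimension $u_n+|\Omega_{n-1}|$. The image of $\mathfrak h_{n-1}$ has dimension $u_{n-1}$. The image of $\mathfrak h_n\cap\mathcal D_{2n-N}$ is zero, because the boundary part of a matrix in $\mathcal D_b$ is again in $\mathcal D_b$, and all the positions read have $|m-s|\ge2n-N$.

It follows that $\dim\mathfrak n_n\ge u_n-u_{n-1}+|\Omega_{n-1}|$. Summing over $n$,

$$\sum_{n\le j}\dim\mathfrak n_n\ge\sum_{n<j}|\Omega_n|.\tag{9}$$

For $N\ge7$ the total number of positions is

$$\sum_n|\Omega_n|=2\sum_{r\ge2}(N-4-2r)^+\ge\frac{(N-7)^2-1}{2}.\tag{10}$$

At $N=\lfloor\sqrt{2K}\rfloor+8$ this is at least $K$. With (8), we obtain the following.

**Proposition 4.** *For every $K\ge2$, $\ \sqrt{2K}<\nu(K)\le\sqrt{2K}+8$.*

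### 4.3 Back-to-Back Probes

With unit separation, only the probabilities $\psi_j:=\Psi_\theta[1,j+1]$ can be observed. By (5), coefficientwise in $w$,

$$\sum_j\psi_j\,(w/\rho)^j=e^{\sigma w}\big(1+\rho h(w)+O(\rho^2)\big)$$

for some series $h(w)=\sum_jh_jw^j$.

To find $h$, append a queue of rate $\rho t$ and consider $\sum_sT(\rho t)[m,s]\,(w/\rho)^{s-m}$ modulo $\rho^2$. An entry $T_n[m,s]$ contributes only if $s\ge n+m-1$. There are two cases.

1. For $m\ge2$ all such entries have their Toeplitz values. By (1), the sum is $\mathcal Q_{\rho t}(w/\rho)\,\mathcal Q_{\rho t}(\rho/w)\equiv e^{tw}\big(1+\rho t(\phi(tw)-3)\big)$.

2. For $m=1$ the sum is $e^{tw-\rho t}\equiv e^{tw}(1-\rho t)$.

Since $\psi_0=1-O(\rho)$, the new queue acts by

$$\sigma\mapsto\sigma+t,\qquad h\mapsto h-t+t\big(\phi(tw)-2\big)\big(1-e^{-\sigma w}\big).\tag{11}$$

In particular $h_0=-\sigma$.

Regard (11) as a map $\tau_t$ of $(\sigma,h_2,\dots,h_K)\in\mathbb C^K$. Its vector field is

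$$\xi_t=\big(1,\ (e^{tw}-2)(1-e^{(t-\sigma)w})\big),$$

where we keep the coefficients of $w^2,\dots,w^K$. For $2\le j\le K$, the coefficient of $t^j$ has first component zero and lowest term $(3-2^j)w^j/j!$. These vectors and $\xi_0$ span $\mathbb C^K$. By Lemma 1, $\theta\mapsto(\sigma,h_2,\dots,h_K)$ is nonsingular at generic points.

Now put $y_1:=\psi_1$ and $y_j:=\psi_j-\psi_1^j/j!$ for $j\ge2$. Then $y_j=\rho^{j+1}(\chi_j+O(\rho))$ for $j\ge2$, where $\chi_j$ is the coefficient of $w^j$ in

$$e^{\sigma w}\Big(-\sigma(1-\sigma w)+\sum_{i\ge2}h_iw^i\Big).$$

Thus $\chi_j-h_j$ is a polynomial in $\sigma,h_2,\dots,h_{j-1}$. We also have $\Delta\psi_j=\Delta y_j+O(\rho^{j-1})\Delta y_1$ for $j\ge2$. This proves the following.

**Lemma 5.** *As $\rho\to0$, the map $(y_1/\rho,\ y_2/\rho^3,\dots,y_K/\rho^{K+1})$ converges in $C^1(\mathcal B)$ to a polynomial map that is nonsingular at generic points. For fixed $j\ge2$ we have $|\Delta y_j|\le C\rho^{j+1}|\theta-\mu|$. For fixed $J$,*

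$$\sum_{j=1}^J\rho^{-j}(\Delta\psi_j)^2\asymp\sum_{j=1}^J\rho^{-j}(\Delta y_j)^2 .$$

## 5 Estimating the Arrival Rates

### 5.1 Lower Bounds

Let $H_m^2:=\sum_s\big(\sqrt{\Psi_\theta[m,s]}-\sqrt{\Psi_\mu[m,s]}\big)^2$. We first bound this uniformly in $m$.

For $s\ne m$, the function $f(\theta)=\Psi_\theta[m,s]$ is nonnegative within distance $a_0$ of $\mathcal B$. There, $f$ and its Hessian are bounded by $\beta=(C\rho)^{|m-s|}$. So on $\mathcal B$,

$$0\le f-u|\nabla f|+\beta u^2\qquad\text{for }0\le u\le a_0.$$

The choice $u=a_0\sqrt{f/\beta}$ gives Glaeser's inequality $|\nabla f|\le C\sqrt{f\beta}$. Hence $\sqrt f$ is $C\sqrt\beta$-Lipschitz.

We use this for $|m-s|\ge J$, and (5) for $1\le|m-s|<J$. The term $s=m$ is at most the sum of the others, since both diagonal probabilities exceed $1/2$. For every fixed $J\ge1$ we get

$$H_m^2\le C\sum_{1\le|s-m|<J}\rho^{-|m-s|}\big(\Delta\Psi[m,s]\big)^2+C\rho^J|\theta-\mu|^2.\tag{12}$$

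Take any closed ball of radius $\delta$ in $\mathcal B$. By the Borsuk–Ulam theorem, any $K-1$ continuous functions agree at some pair $\theta,\mu$ of antipodal points of its boundary. We choose the functions according to the probing scheme.

1. For arbitrary separations, use the map $\Phi$ of Lemma 3(c) with $N=\nu(K)-1$, and take $J=\nu(K)$.
2. For unit separation, use $y_1,\dots,y_{K-1}$ together with Lemma 5, and take $J=K+2$.
3. For a prescribed set of $r$ separations, take $J=\lceil K/(2r)\rceil$. Use the entries of those rows with $1\le|s-m|<J$, of which there are at most $2r(J-1)\le K-1$.

In each case (12) gives $H_m^2\le\varepsilon:=C\delta^2\rho^J$ for every permitted $m$.

Now send $M$ pairs, choosing each separation in any way from the past. Summing out the observations from last to first shows that the Hellinger affinity of the records under $\theta$ and $\mu$ is at least $(1-\varepsilon/2)^M$. Their total variation distance is therefore at most $\sqrt{M\varepsilon}$. An estimate cannot be at distance less than $\delta$ from both points. If $M\varepsilon\le1/9$, one of the two error probabilities is thus at least $1/3$.

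**Theorem 6.** *Fix $K\ge2$ and $\mathcal B$. There is $c>0$ such that the following holds for all small $\rho$ and every closed ball of radius $\delta$ in $\mathcal B$. Any estimator that uses $M\le c\,\delta^{-2}\rho^{-J}$ pairs has $\Pr_\theta(|\hat\theta-\theta|\ge\delta)\ge1/3$ for some $\theta$ in the ball, where*

*(a) $J=\nu(K)$ for arbitrary, adaptively chosen separations;*

*(b) $J=K+2$ for unit separation;*

*(c) $J=\lceil K/(2r)\rceil$ for separations from a prescribed set of $r$ values.*

### 5.2 Matching Estimators

We keep the minimum distance principle of [3], but change the separations and weight the cost. Send $M\ge N+1$ pairs, cycling through the separations $1,\dots,N+1$. Let $\hat\Psi$ hold the empirical rows. For a compact search set $U$ that contains $\theta$, put

$$\hat\theta:=\arg\min_{\mu\in U}\|\hat\Psi-\Psi_\mu\|_N.\tag{13}$$

By (5), $\mathsf E\|\hat\Psi-\Psi_\theta\|_N^2\le C/M$. The triangle inequality then gives $\mathsf E\|\Psi_{\hat\theta}-\Psi_\theta\|_N^2\le4C/M$.

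Let $N=\nu(K)$ and let $\theta^*$ be generic. By Lemma 3(a), $|\Delta\Gamma|\ge c|\theta-\mu|$ on a ball $U$ about $\theta^*$ that does not depend on $\rho$. For small $\rho$, Lemma 3(b) then gives

$$\|\Delta\Psi\|_N^2\ge c\rho^N|\theta-\mu|^2\qquad\text{on }U.\tag{14}$$

For unit separation, minimize $\sum_{j=1}^K\rho^{-j}(\hat\psi_j-\psi_j(\mu))^2$ instead. Lemma 5 gives the analogue of (14) for this cost, with $\rho^{K+2}$ in place of $\rho^N$.

**Theorem 7.** *Let $\theta^*$ be a generic interior point of $\mathcal B$. There are a closed ball $U$ about $\theta^*$ and a constant $C$ such that the following holds for all small $\rho$, all $\theta\in U$ and all $M>\nu(K)$. The estimators above, with search set $U$, satisfy*

$$\mathsf E_\theta|\hat\theta-\theta|^2\le\begin{cases}C\,M^{-1}\rho^{-\nu(K)}&\text{with separations }1,\dots,\nu(K)+1,\\[2pt] C\,M^{-1}\rho^{-(K+2)}&\text{with unit separation.}\end{cases}$$

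By Markov's inequality, these bounds match Theorem 6(a) and (b) up to constants, for every $\delta$ up to the radius of $U$. Theorem 6(c) shows that any prescribed set of separations that attains the best exponent must have at least of order $\sqrt K$ members.

## 6 Numerical Values and the Valley

The exponent can be found by hand for short paths. For $3\le n\le N-1$, consider three functionals on $\mathfrak h_n$: the coefficient of $L^{n-1}$, and the boundary entries $[n,1]$ and $[1,n]$. They vanish on $\mathfrak h_{n-1}$ and on $\mathfrak h_n\cap\mathcal D_{2n-N}$, so they are defined on $\mathfrak n_n$. By Lemma 2 and the identity $F_2[2,1]=-F_2[2,2]$, their values are

$$G_n:\ (\ne0,\,*,\,*),\qquad P_{n,2}:\ (0,\,\ne0,\,0),\qquad P_{n,n-1}\ (n\ge4):\ (0,\,*,\,\ne0).\tag{15}$$

For $N\ge3$ we also have $\bar G_1\ne0$ and $\bar G_2\ne0$.

The dimensions of $\mathfrak n_1,\dots,\mathfrak n_{N-1}$ are therefore at least $1,1,2,3,3,\dots$. The first four values are exact, since commutators of index sum $1,2,3,4$ span at most $1,1,2,3$ dimensions. So $D(2),\dots,D(5)$ equal $1,2,4,7$, and $D(6)\ge10$. Also $D(N)\ge N-1$, so $\nu(K)<K+2$ for every $K\ge2$.

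| Number of queues $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| Exponent for unit separation | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
| Best exponent $\nu(K)$ | 3 | 4 | 4 | 5 | 5 | 5 | 6 | 6 | 6 |

*The valley.* With exact data, the Euclidean cost of [3] is $\sum_{j\ge0}(\Delta\psi_j)^2$. We have $\Delta\psi_2=O(\rho)\Delta\psi_1+O(\rho^3|\theta-\mu|)$ and $\sum_{j\ge3}|\Delta\psi_j|=O(\rho^3|\theta-\mu|)$. Since the $\Delta\psi_j$ sum to zero,

$$(\Delta\psi_1)^2\le\sum_{j\ge0}(\Delta\psi_j)^2\le C\big((\Delta\psi_1)^2+\rho^6|\theta-\mu|^2\big).$$

Also $\nabla\psi_1=\rho(1,\dots,1)+O(\rho^2)$, so the set $\{\mu:\psi_1(\mu)=\psi_1(\theta)\}$ is a smooth hypersurface. The cost is $O(\rho^6)$ on it and of order $\rho^2$ at a fixed distance from it. For $K=3$ this proves the light traffic case of the two-dimensional valley conjectured in [3].

*Inside the valley.* Let $\mathcal I$ be the Fisher information of one back-to-back pair at a generic $\theta$. We bound it below by its terms with $1\le j\le K$. We bound it above by (12) with $J=K+2$, letting $\mu\to\theta$. Lemma 5 then gives

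$$u^{\mathsf T}\mathcal Iu\asymp\sum_{j=1}^K\rho^{-j}(u\cdot\nabla y_j)^2.$$

The eigenvalues of $\mathcal I$ therefore have the exact orders $\rho,\rho^4,\rho^5,\dots,\rho^{K+2}$.

## 7 An Extension and a Limitation

### 7.1 Estimation without a Prior Neighbourhood

Theorem 7 does not exclude distant rate vectors that fit the data equally well. We now exclude them at a bounded cost in the exponent.

Take $N=\lfloor\sqrt{2K}\rfloor+12$ and $\ell=N-1$, and work over $\mathbb C$. Define the ideals

$$\mathfrak i:=\mathfrak n_{\ell-1}\oplus\mathfrak n_\ell,\qquad \mathfrak j:=\mathfrak n_{\ell-4}\oplus\dots\oplus\mathfrak n_\ell.$$

The sets $\Omega_n$ with $n\ge N-6$ contain at most 12 positions in all. So (9) and (10) give $\dim(\mathfrak n/\mathfrak j)\ge((N-7)^2-25)/2\ge K$. By Section 6, the classes $\bar G_1,\dots,\bar G_\ell$ are nonzero. By (15), $[\bar G_1,\bar G_{\ell-1}]$ is not a multiple of $\bar G_\ell$.

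Let $\theta\in\mathbb C^k$ be generic, with $k\le K$, and write $\Gamma$ also for the product of $k$ factors. Its left translated partial derivatives are

$$v_i=\alpha_i\,g(\theta_i),\qquad \alpha_i:=\operatorname{Ad}\big(\gamma(\theta_{i+1})*\dots*\gamma(\theta_k)\big)^{-1}.$$

Put $V_i:=\operatorname{span}(v_{i+1},\dots,v_k)$. Both $\alpha_i$ and $V_i$ are defined over $\mathbb K_i:=\mathbb Q(\theta_{i+1},\dots,\theta_k)$. By Lemma 1 applied to $\mathfrak n/\mathfrak j$, the $v_i$ are independent modulo $\mathfrak j$.

Let $\Pi(t):=\operatorname{span}(g(t),g'(t))$ and $\Pi(\infty):=\operatorname{span}(\bar G_{\ell-1},\bar G_\ell)$. These are the tangents of a rational normal curve, so $\Pi$ is a morphism from $\mathbb P^1$ to the Grassmannian of planes. We proceed in three steps.

*Step 1. No finite $t$ has $\Pi(t)\subset V_0+\mathfrak i$.*

Let $E:=\mathfrak i+\Pi(t)$. The components of degrees 1 and 2 show that $\dim E=\dim\mathfrak i+2$. Counting transcendence degrees, $\theta_i$ is transcendental over $\mathbb K_i(t)$ for all but at most one $i$.

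Suppose that $v_i\in E+V_i$ for such an $i$. Modulo $E+V_i$, the polynomial $\alpha_ig(x)$ then vanishes at a transcendental point, and hence identically. So $\alpha_i\bar G_n\in E+V_i$ for every $n$. Taking $n=\ell-4,\ell-3,\ell-2$ shows that $(E+V_i)\cap\mathfrak j$ has dimension at least $\dim\mathfrak i+3$. But $V_i\cap\mathfrak j=0$ bounds this dimension by $\dim E$, a contradiction.

Therefore $\dim(E+V_0)\ge\dim E+k-1>\dim(\mathfrak i+V_0)$, as required.

*Step 2. If $t\in\mathbb C$ and $g(t)\in V_0$, then $t=\theta_k$.*

Choose $i$ with $g(t)\in V_{i-1}\setminus V_i$. Then $\alpha_ig(\theta_i)-c\,g(t)\in V_i$ for some $c\in\mathbb C$. If $i=k$, the components of degrees 1 and 2 give $t=\theta_k$.

Suppose that $i<k$. Apply to this relation a derivation of $\mathbb C$ that kills $\mathbb K_i$ and sends $\theta_i$ to 1. We obtain $\alpha_i\Pi(\theta_i)\subset V_i+\Pi(t)$. So $(\theta_i,t)$ lies in

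$$\{(x,y)\in\mathbb P^1\times\mathbb P^1:\ \dim(V_i+\alpha_i\Pi(x)+\Pi(y))\le\dim V_i+2\}.$$

This set is Zariski closed and defined over $\mathbb K_i$, and so is its projection to the first factor. The projection contains the transcendental point $\theta_i$, so it is all of $\mathbb P^1$.

Take $x=\infty$. The plane $\alpha_i\Pi(\infty)\subset\mathfrak i$ meets $V_i$ trivially, so $\Pi(y)\subset V_i+\alpha_i\Pi(\infty)$ for some $y$. Step 1 forces $y=\infty$. Since $V_i\cap\mathfrak i=0$, it follows that $\Pi(\infty)=\alpha_i\Pi(\infty)$. This is impossible, because

$$\alpha_i\bar G_{\ell-1}=\bar G_{\ell-1}-(\theta_{i+1}+\dots+\theta_k)\,[\bar G_1,\bar G_{\ell-1}]\notin\Pi(\infty).$$

*Step 3. If $\mu\in\mathbb C^k$ and $\Gamma(\mu)=\Gamma(\theta)$, then $\mu=\theta$.*

Since $\Gamma$ has rank $k$ at $\theta$, some $k$ coordinates of $\Gamma(\theta)$ are algebraically independent. They lie in $\mathbb Q(\mu)$, so $\mu$ is generic too. Apply to $\Gamma(\mu)=\Gamma(\theta)$ a derivation that sends $\mu_k$ to 1 and kills the other $\mu_i$. After left translation this gives $g(\mu_k)\in V_0$, so $\mu_k=\theta_k$ by Step 2. Cancel the last factor and use induction on $k$.

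A generic $\theta^*\in\mathcal B$ is thus the only point of its fibre, and $\Gamma$ has rank $K$ there. By compactness, $|\Gamma(\theta)-\Gamma(\mu)|\ge c|\theta-\mu|$ for all $\theta$ near $\theta^*$ and *all* $\mu\in\mathcal B$. The argument of Section 5.2 now gives the following.

**Theorem 8.** *Let $N=\lfloor\sqrt{2K}\rfloor+12$, and use the estimator (13) with search set $\mathcal B$. Every generic $\theta^*\in\mathcal B$ has a neighbourhood in $\mathcal B$ and a constant $C$ such that, on this neighbourhood, for all small $\rho$ and all $M\ge N+1$,*

$$\mathsf E_\theta|\hat\theta-\theta|^2\le C\,M^{-1}\rho^{-N}.$$

### 7.2 Equal Rates

Genericity cannot simply be dropped from the upper bounds. Let $\theta=(t,\dots,t)$, $T=T(\rho t)$ and $G=G(\rho t)$. Then $\partial_k\Psi=\rho\,T^kG\,T^{K-k}$. In the direction $u_k=(-1)^{K-k}\binom{K-1}{k-1}$, the derivative of $\Psi$ is therefore

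$$\rho\,T(\operatorname{ad}T)^{K-1}G.$$

The expansion of $\rho[T,G]$ starts at order $\rho^3$, and its $n$th coefficient lies in $\mathcal F_n$. Its norm is thus $O(\rho^2)$. Each further commutator with $T$ contributes a factor $O(\|T-I\|)=O(\sqrt\rho)$. The derivative has norm $O(\rho^{(K+2)/2})$. By (12), the Fisher information in this direction is $O(\rho^{K+2})$ for every input separation.

## 8 Discussion and Conclusion

In light traffic, the difficulty reported in [3] has two parts. One is due to the choice of back-to-back pairs: no change of cost function or optimizer lowers their exponent $K+2$, whereas varying the separation lowers it to $\sqrt{2K}+O(1)$ at generic rates. The remaining part is inherent in packet pairs, and adaptive probing does not reduce it.

Our results are asymptotic in $\rho$ for fixed $K$, and we have not tracked how the constants grow with $K$. They assume Poisson arrivals and probes of lowest priority within a slot. We do not know a closed form for $\nu(K)$, or whether the exponent in Theorem 8 can be lowered to $\nu(K)$ when $D(\nu(K))>K$.

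## References

1. Y. Vardi, "Network tomography: Estimating source-destination traffic intensities from link data," *J. Amer. Statist. Assoc.*, vol. 91, 1996.
2. S. Keshav, "A control-theoretic approach to flow control," *ACM SIGCOMM Computer Communication Review*, vol. 21, 1991.
3. B. K. Dey, D. Manjunath and S. Chakraborty, "Estimating network link characteristics using packet-pair dispersion: A discrete time queueing theoretic view," arXiv:0911.3528, 2009.
4. X. Liu, K. Ravindran and D. Loguinov, "A stochastic foundation of available bandwidth estimation: Multi-hop analysis," *IEEE/ACM Trans. Networking*, vol. 16, 2008.
5. F. Baccelli, B. Kauffmann and D. Veitch, "Inverse problems in queueing theory and Internet probing," *Queueing Systems*, vol. 63, 2009.
6. P. W. Glynn and M. Mandjes, "Inference of Jackson networks from end-to-end data," arXiv:2612.50664.
7. T. He, C. Liu, A. Swami, D. Towsley, T. Salonidis, A. I. Bejan and P. Yu, "Fisher information-based experiment design for network tomography," in *Proc. ACM SIGMETRICS*, 2015.
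8. M. I. Reiman and B. Simon, "Open queueing systems in light traffic," *Math. Oper. Res.*, vol. 14, 1989.
9. A. Borel, *Linear Algebraic Groups*, 2nd ed., Springer, 1991.
10. C. Améndola, P. Friz and B. Sturmfels, "Varieties of signature tensors," arXiv:1804.08325.
11. C. Bellingeri and R. Penaguiao, "Discrete signature varieties," arXiv:2303.13377.
12. R. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.
13. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
14. L. Chiantini and C. Ciliberto, "Weakly defective varieties," *Trans. Amer. Math. Soc.*, vol. 354, 2002.
15. W. Magnus, "On the exponential solution of differential equations for a linear operator," *Comm. Pure Appl. Math.*, vol. 7, 1954.
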